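\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\Large \textbf{Sharp limits of universal approximation by neural networks
with normalized weights and bounded thresholds}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} We consider shallow ReLU networks on a topological vector
space whose thresholds lie in a bounded interval and whose weights $f$
satisfy $\sup_{x\in B}|f(x)|=1$ for a given set $B$. In a separable Hilbert
space, we characterize all sets $B$ for which these networks are universal.
For an ellipsoid, universality holds exactly when the sum of the semi-axes
diverges. For a convex solid set in $l_{p}$, $0<p\leq 2$, it holds exactly
when the set is unbounded in $l_{p/(p+1)}$. We also prove dimension-free
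error bounds, which show that for unit weights on the unit ball of
$\mathbb{R}^{d}$ the critical size of the thresholds is $1/d$.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A basic question about a neural network model is how much freedom its
parameters need. Density theorems usually allow the weights and thresholds
to take all values, while in practice weights are often normalized and
thresholds are kept in a fixed range. When the input is a sequence or a
function, there are many inequivalent ways to normalize a weight. We will
see that this choice can decide whether the model is universal.

Let $X$ be a real topological vector space with continuous dual $X^{\ast }$.
A \textit{single hidden layer network} on $X$ is a function
\begin{equation*}
\sum_{i=1}^{r}c_{i}\sigma (f_{i}(x)-\theta _{i}),\tag{1.1}
\end{equation*}
with \textit{weights} $f_{i}\in X^{\ast }$, \textit{thresholds}
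$\theta _{i}\in \mathbb{R}$, real coefficients $c_{i}$ and a continuous
\textit{activation function} $\sigma $. A class of networks has the
\textit{universal approximation property} (UAP) if it is dense in $C(K)$ for
each compact $K\subset X$. By the theorem of Leshno, Lin, Pinkus and
Schocken \cite{Leshno}, the networks (1.1) on $\mathbb{R}^{d}$ have the UAP
precisely when $\sigma $ is not a polynomial. Results for infinite
dimensional inputs go back to Sun and Cheney \cite{Sun} and to Chen and Chen
\cite{Chen}. Ismailov \cite{Ism} proved the UAP for nonpolynomial $\sigma $
on spaces with the Hahn-Banach extension property. For more recent
developments, including a constructive theory in Hilbert space, see
\cite{Ism2,Son}. Restrictions on the parameters in $\mathbb{R}^{d}$ are
discussed in \cite{Hor,Ito,Pinkus,SW}.

The paper \cite{Ism} contains two refinements. Its main theorem takes the
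thresholds from a prescribed open interval $\Theta $. The remark following
that theorem asserts that, in addition, the weights may be taken from
\begin{equation*}
S_{B}=\{f\in X^{\ast }:|f|_{B}=1\},\qquad \text{where }
|f|_{B}=\sup_{x\in B}|f(x)|.
\end{equation*}
Here $B$ is any bounded set on which no nonzero $f\in X^{\ast }$ vanishes.
We call such sets \textit{admissible} and put
\begin{equation*}
\mathcal{N}(\sigma ,B,\Theta )=span\{\sigma (f(x)-\theta ):f\in S_{B},\
\theta \in \Theta \}.\tag{1.2}
\end{equation*}

For the ReLU function $\sigma (t)=t_{+}=\max (t,0)$ and $\Theta =(-1,1)$,
each restriction alone is harmless, by homogeneity. Together they are not.
If $X=\mathbb{R}$ and $B=\{1\}$, every function in (1.2) is affine on
$[1,\infty )$. Thus the remark is not valid as stated; its proof rescales
the weights in the last step. On the other hand, its conclusion is true for
the unit ball $B$ of $l_{2}$, because every $f$ with $|f|_{B}\leq 1$ is a
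limit of elements of $S_{B}$, uniformly on compact sets.

The purpose of this paper is to find the exact boundary between these two
cases. Theorem 2.1 does this for all admissible sets in a Hilbert space.
Theorem 2.2 gives an explicit answer for convex solid sets in $l_{p}$,
$0<p\leq 2$. In particular, for an ellipsoid in $l_{2}$ with semi-axes
$a_{n}$, ReLU networks (1.2) have the UAP if and only if
$\sum a_{n}=\infty $. Theorem 2.3 is a quantitative version whose constants
do not depend on the dimension. In Section 3 we deduce, among other things,
that in a nuclear Fr\'{e}chet space no choice of $B$ gives the UAP.

It should be noted that the problem has a counterpart in tomography. The
hyperplanes along which the ReLU neurons in (1.2) bend are essentially those
meeting the convex symmetric hull of $B$. Hence the UAP amounts to
uniqueness in the \textit{interior problem} for the Radon transform. In
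finite dimensions this problem is not uniquely solvable, as classical radial
examples show (see \cite[Section VI.4]{Nat}). H\"{a}gg \cite{Hagg} recently
determined where such examples can be supported in the plane. The infinite
dimensional results known to us, such as the support theorems of Becnel
\cite{Bec} and of Holmes and Sengupta \cite{HS}, concern hyperplanes that
\textit{miss} a convex set. The radial examples do not carry over to
infinite dimensions. We replace them by a construction whose total variation
is bounded independently of the dimension.

Three classical ideas are used below. The identity (2.1) is a form of the
discontinuous integrals of Sonine and Gegenbauer \cite[Section 13.47]{Wat},
and our use of it was suggested by the Lorentz invariant commutator function
of the Klein-Gordon equation. The extremal argument leading to (2.4) is of
the kind used for Lozanovskii's factorization \cite{Loz}. The volume
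estimate for a single block of coordinates in the proof of (2.5) is the one
behind Logan's phenomenon and the Donoho-Stark uncertainty principle
\cite{DS}.

\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

Throughout, $X\neq \{0\}$ is a separable Fr\'{e}chet space or one of the
spaces $l_{p}$, $0<p<1$. A \textit{measure} is a finite signed Borel measure,
unless it is said to be complex, and $\Vert m\Vert $ is its total variation.
We write $\widehat{m}(f)=\int e^{if(x)}dm(x)$ for $f\in X^{\ast }$, and use
the same convention for Fourier transforms of functions. Recall that
$\widehat{m}$ determines $m$. The images of $m$ under $f$ and under the
dilation $x\mapsto rx$ are denoted by $m_{f}$ and $D_{r}m$. Two kinds of
measures will be important.

\begin{itemize}
\item A \textbf{gap measure} for $B$ is a nonzero compactly supported
measure $\mu $ such that, for every $f\in X^{\ast }$, the restriction of
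$\mu _{f}$ to $(-|f|_{B},|f|_{B})$ is zero.

\item A \textbf{band-limited measure} for $B$ is a measure $m$ such that
$m(X)=1$ and $\widehat{m}(f)=0$ whenever $|f|_{B}>1$.
\end{itemize}

If a measure has either property for $B$, then its image under $D_{r}$,
$r>0$, has the same property for $rB$.

We say that $\sigma $ is of \textit{ReLU type} if
$\sigma (t)=at_{+}^{k}+b(-t)_{+}^{k}$ with an integer $k\geq 1$ and $\sigma $
is not a polynomial. This covers the ReLU, its powers and the leaky ReLU. A
continuous $\sigma $ is \textit{eventually polynomial} if it agrees with one
polynomial near $-\infty $ and with another near $+\infty $. This larger
class contains all continuous splines with finitely many knots.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $B$ be an admissible set in a separable
Hilbert space $X$, let $\Theta $ be a bounded open interval containing $0$,
and let $\sigma $ be of ReLU type. The following conditions are equivalent.}

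(a) \textit{$\mathcal{N}(\sigma ,B,\Theta )$ does not have the UAP.}

(b) \textit{There is a gap measure for $B$.}

(c) \textit{There is a band-limited measure for $B$.}

\noindent \textit{If they hold, the UAP also fails for every eventually
polynomial activation function and every bounded set of thresholds.}

\bigskip

\textbf{Proof.} There are five steps. The first three prove the main
implication, from (c) to (b). The last two are valid in all the spaces $X$
that we consider. Fix a real even Schwartz function $\kappa $ with
$\widehat{\kappa }=1$ on $[-1,1]$ and $\widehat{\kappa }=0$ outside $[-2,2]$,
and put $\kappa _{M}(t)=M\kappa (Mt)$.

\bigskip

\textit{Step 1: A univariate identity.} Let $M>0$ and let $v$ be a real odd
Schwartz function with $\widehat{v}=0$ on $[-M,M]$. For $\rho \geq 0$ put
\begin{equation*}
v_{\rho }(t)=\sgn(t)\,v\big(\sqrt{t^{2}-\rho ^{2}}\big)\quad \text{if }
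|t|>\rho ,\qquad v_{\rho }(t)=0\quad \text{if }|t|\leq \rho .
\end{equation*}
We claim that
\begin{equation*}
\int_{\mathbb{R}}v_{\rho }(t)h(t)\,dt=0\tag{2.1}
\end{equation*}
for every real Schwartz function $h$ with $\widehat{h}=0$ outside $[-M,M]$.

Consider $\zeta (z)=\sqrt{z-\rho }\,\sqrt{z+\rho }$, with principal
branches. This function is analytic in the upper half-plane, continuous in
its closure, and $\mathrm{Im}\,\zeta \geq 0$. Moreover,
\begin{equation*}
2(\mathrm{Im}\,\zeta )^{2}=|z^{2}-\rho ^{2}|-\mathrm{Re}\,z^{2}+\rho ^{2}
\geq |z|^{2}-\mathrm{Re}\,z^{2}=2(\mathrm{Im}\,z)^{2}.
\end{equation*}
The function $h$ is entire and
$|h(z)|\leq C(1+|z|)^{-2}e^{M|\mathrm{Im}\,z|}$. By Cauchy's theorem,
$\int e^{i\lambda \zeta (t)}h(t)\,dt=0$ for all $\lambda \geq M$. On the real
axis, $\zeta (t)$ equals $\sgn(t)\sqrt{t^{2}-\rho ^{2}}$ for $|t|>\rho $ and
is purely imaginary otherwise. Taking imaginary parts, we obtain (2.1) with
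$\sin \lambda t$ in place of $v(t)$. The claim follows, since
$v(t)=\int_{M}^{\infty }c(\lambda )\sin \lambda t\,d\lambda $ with a real
integrable function $c$.

\bigskip

\textit{Step 2: The basic construction.} Let $m$ be a measure on a separable
Hilbert space $H$, and let $v$ be as in Step 1. Put
$\chi (u,x)=v_{\Vert x\Vert }(u)$ for $u\in \mathbb{R}$, $x\in H$, and define
a measure $\mu $ by
\begin{equation*}
\begin{split}
\int g\,d\mu &=\int_{H}\int_{\mathbb{R}}\sgn(u)\chi (u,x)\,g(x/u)\,du\,dm(x)\\
&=\int_{H}\int_{0}^{\infty }v(t)\,\frac{t}{r}\,\big[g(x/r)+g(-x/r)\big]
\,dt\,dm(x),\qquad r=\sqrt{t^{2}+\Vert x\Vert ^{2}},
\end{split}
\tag{2.2}
\end{equation*}
where $g$ is a bounded Borel function. The measure $\mu $ is supported in
the closed unit ball of $H$, and
$\Vert \mu \Vert \leq \Vert v\Vert _{L_{1}(\mathbb{R})}\Vert m\Vert $. We
prove the following assertion.

\smallskip

($\ast $) \textit{Let $Q$ be a subset of the ball $\Vert x\Vert \leq 1/2$,
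and suppose that $\widehat{m}(f)=0$ whenever $|f|_{Q}>M/4$. Then $\mu _{f}$
vanishes on $(-|f|_{Q},|f|_{Q})$ for every $f\in H^{\ast }$.}

\smallskip

Let $|\theta |<|f|_{Q}$. There is a point $y\in [-1,1]\cdot Q$ with
$f(y)=\theta $. For every $h\in H^{\ast }$, either $|h(y)|\leq M/4$ or
$\widehat{m}(h)=0$. Hence
$\widehat{m}(h)\,\widehat{\kappa _{M/4}}(h(y))=\widehat{m}(h)$, which means
that
\begin{equation*}
\int F\,dm=\int_{H}\int_{\mathbb{R}}F(x+ty)\,\kappa _{M/4}(t)\,dt\,dm(x)
\end{equation*}
for all bounded Borel functions $F$. Take
$F(x)=\int \chi (u,x)\sgn f(x-uy)\,du$. By (2.2), the left side is then
$\int \sgn(f-\theta )\,d\mu $. On the right side we replace $u$ by $u+t$ and
change the order of integration, which is allowed because
$\int |\chi (u,x)|\,du\leq \Vert v\Vert _{L_{1}}$ for all $x$. We get
\begin{equation*}
\int \sgn(f-\theta )\,d\mu =\int_{H}\int_{\mathbb{R}}\sgn f(x-uy)
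\left( \int_{\mathbb{R}}\chi (u+t,x+ty)\,\kappa _{M/4}(t)\,dt\right) du\,dm(x).
\end{equation*}

Let us show that the inner integral is always zero. As a polynomial in $t$,
the expression $(u+t)^{2}-\Vert x+ty\Vert ^{2}$ has leading coefficient
$\gamma ^{2}$, where $\gamma =(1-\Vert y\Vert ^{2})^{1/2}>1/2$, and it is
nonpositive at $t=-u$. So it equals $\gamma ^{2}(t-t_{0})^{2}-\rho ^{2}$ for
some real $t_{0}$ and $\rho \geq 0$, and $\sgn(u+t)=\sgn(t-t_{0})$ wherever
it is positive. Therefore,
\begin{equation*}
\chi (u+t,x+ty)=v_{\rho }(\gamma (t-t_{0})).
\end{equation*}
The Fourier transform of $t\mapsto \kappa _{M/4}(t_{0}+t/\gamma )$ is
supported in $[-M/(2\gamma ),M/(2\gamma )]$, which lies in $[-M,M]$. Thus
(2.1) applies.

We have shown that $\int \sgn(t-\theta )\,d\mu _{f}(t)=0$ for
$|\theta |<|f|_{Q}$. Multiply this by $\varphi ^{\prime }(\theta )$, where
$\varphi \in C_{0}^{\infty }(-|f|_{Q},|f|_{Q})$, and integrate in $\theta $.
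The result is $2\int \varphi \,d\mu _{f}=0$, which proves ($\ast $).

Now suppose that $B$ is bounded in $H$ and that $m$ is a band-limited
measure for $B$ on $H$. Take $M=4$ and choose $v$ with
$\int_{0}^{\infty }v\neq 0$; any nonzero $c\geq 0$ from
$C_{0}^{\infty }(4,\infty )$ gives such a $v$. For small $\delta >0$, we can
apply ($\ast $) to $D_{\delta }m$ and $Q=\delta B$. By (2.2) and dominated
convergence, the total mass of the resulting measure $\mu $ tends to
$2\int_{0}^{\infty }v$ as $\delta \rightarrow 0$. So, for small $\delta $,
the measure $D_{1/\delta }\mu $ has nonzero mass, bounded support in $H$ and
the gaps required for $B$. This gives a second assertion.

\smallskip

($\ast \ast $) \textit{Let a separable Hilbert space $H$ be continuously
embedded in $X$, with unit ball relatively compact in $X$. If $B$ is a
bounded subset of $H$ that has a band-limited measure on $H$, then $B$ has a
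gap measure on $X$.}

\bigskip

\textit{Step 3: (c) implies (b).} If $\dim X<\infty $, apply ($\ast \ast $)
with $H=X$. Otherwise identify $X$ with $l_{2}$, and let $m$ be band-limited
for $B$. Choose $N_{1}<N_{2}<\cdots $ so that
\begin{equation*}
|m|\Big\{x:\sum_{n>N_{j}}x_{n}^{2}>2^{-j}\Big\}<2^{-j},
\end{equation*}
and put $\omega _{n}=1+\#\{j:N_{j}<n\}$. By the Borel-Cantelli lemma, $m$ is
carried by the Hilbert space $H=\{x:\sum \omega _{n}x_{n}^{2}<\infty \}$.
Since $\omega _{n}\rightarrow \infty $, the unit ball of $H$ is compact in
$X$.

The function $\widehat{m}$ is continuous on $H^{\ast }$ and
$\widehat{m}(0)=1$. Hence there is $\delta >0$ such that every
$f\in X^{\ast }$ with $\Vert f\Vert _{H^{\ast }}\leq \delta $ satisfies
$\widehat{m}(f)\neq 0$, and therefore $|f|_{B}\leq 1$. Using finitely
supported $f$, we see that $B$ lies in the ball of radius $1/\delta $ of $H$.
Thus $|\cdot |_{B}$ is continuous on $H^{\ast }$. As $X^{\ast }$ is dense in
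$H^{\ast }$, the measure $m$ is band-limited for $B$ on $H$, and
($\ast \ast $) applies.

\bigskip

\textit{Step 4: A gap measure excludes the UAP.} Let $\sigma $ be eventually
polynomial and $\Theta $ be bounded. There are $T>0$ and $N\geq 1$ such that
each function $\sigma (t-\theta )$, $\theta \in \Theta $, is a polynomial of
degree less than $N$ on $(-\infty ,-T]$ and on $[T,\infty )$. Let $\mu $ be a
gap measure for $TB$. For $f\in S_{B}$, the measure $\mu _{f}$ is carried by
$\{|t|\geq T\}$. Hence $\int \sigma (rf(x)-\theta )\,d\mu (x)$ is a
polynomial in $r\geq 1$ of degree less than $N$. Consequently, for every
$h>0$ the compactly supported measure
\begin{equation*}
\nu =\sum_{j=0}^{N}(-1)^{j}\binom{N}{j}D_{1+jh}\,\mu
\end{equation*}
annihilates $\mathcal{N}(\sigma ,B,\Theta )$. Since $\mu \neq 0$, there is
$f\in S_{B}$ with $\mu _{f}\neq 0$. For large $h$, the support of $\mu _{f}$
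is disjoint from the supports of all $(D_{1+jh}\mu )_{f}$, $j\geq 1$. Then
$\nu \neq 0$, and the UAP fails.

\bigskip

\textit{Step 5: (a) implies (b), and (b) implies (c).} If (a) holds, the
Hahn-Banach and Riesz theorems give a nonzero compactly supported measure
$\mu $ such that $\int \sigma (t-\theta )\,d\mu _{f}(t)=0$ for all
$f\in S_{B}$ and $\theta \in \Theta $. The distribution $\sigma ^{(k+1)}$ is
a nonzero multiple of the Dirac measure at $0$. Differentiating $k+1$ times
in $\theta $, we find that $\mu _{f}=0$ on $\Theta $. Hence a dilate of
$\mu $ is a gap measure for $B$.

Finally, let $\mu $ be a gap measure for $B$. Take $f_{0}\in X^{\ast }$,
$T>0$ and $\psi \in C_{0}^{\infty }(-T,T)$, and write
$\psi (t)=\int e^{i\lambda t}\xi (\lambda )\,d\lambda $. Define a complex
measure $m$ by
\begin{equation*}
\int g\,dm=\int_{X}\int_{\mathbb{R}}g(\lambda x)e^{i\lambda f_{0}(x)}
\xi (\lambda )\,d\lambda \,d\mu (x),\quad \text{so that}\quad
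\widehat{m}(f)=\int \psi (f_{0}+f)\,d\mu .\tag{2.3}
\end{equation*}
Then $\widehat{m}$ vanishes on the symmetric set
$\{|f|_{B}\geq T+|f_{0}|_{B}\}$. Since $\mu \neq 0$, we can choose $f_{0}$,
$T$ and $\psi $ with $\widehat{m}(0)\neq 0$. A dilate of the real part of
$m/\widehat{m}(0)$ is then band-limited for $B$. Theorem 2.1 is proved.

\bigskip

We now turn condition (c) into an explicit test. A set $B$ of sequences is
\textit{solid} if $x\in B$ and $|y_{n}|\leq |x_{n}|$ for all $n$ imply
$y\in B$. For $s>0$ we write $\Vert x\Vert _{s}=(\sum |x_{n}|^{s})^{1/s}$.

\bigskip

\textbf{Theorem 2.2.} \textit{Let $0<p\leq 2$ and $s=p/(p+1)$. Let $B$ be an
admissible convex solid set in $l_{p}$, and let $\sigma $ and $\Theta $ be as
in Theorem 2.1. Then $\mathcal{N}(\sigma ,B,\Theta )$ has the UAP if and only
if}
\begin{equation*}
A(B):=\sup_{x\in B}\Vert x\Vert _{s}=\infty .
\end{equation*}
\textit{If $A(B)<\infty $, the UAP fails for every eventually polynomial
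activation function and every bounded set of thresholds.}

\bigskip

\textbf{Proof.} Let $e_{n}$ denote the unit vectors. We will use the relation
$(1-s)p=s$.

\bigskip

\textit{Step 1: Enclosing $B$ in an octahedron.} Suppose that
$A=A(B)<\infty $. We show that there are numbers $b_{n}>0$ such that
\begin{equation*}
\Vert b\Vert _{p}\leq A\qquad \text{and}\qquad
\sum_{n}\frac{|x_{n}|}{b_{n}}\leq 1\quad \text{for all }x\in B.\tag{2.4}
\end{equation*}
Fix $d$, and let a nonnegative vector $\beta $ maximize $\sum |x_{n}|^{s}$ on
the closure of $B\cap span\{e_{1},...,e_{d}\}$. This convex set contains
positive multiples of $e_{1},...,e_{d}$, and $t^{s}$ has infinite derivative
at $0$. Hence $\beta _{1},...,\beta _{d}>0$. For $x\in B$, differentiation
along the segment from $\beta $ to $(|x_{1}|,...,|x_{d}|)$ gives
\begin{equation*}
\sum_{n\leq d}\beta _{n}^{s-1}|x_{n}|\leq \sum_{n\leq d}\beta _{n}^{s}\leq A^{s}.
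\end{equation*}
The numbers $b_{n}=A^{s}\beta _{n}^{1-s}$ therefore satisfy (2.4) with the
sums restricted to $n\leq d$. In particular, $b_{n}$ lies between
$\sup_{B}|x_{n}|>0$ and $A$, whatever $d\geq n$ is. Letting
$d\rightarrow \infty $ along a diagonal subsequence, we obtain (2.4).

\bigskip

\textit{Step 2: The case when $A(B)<\infty $.} Choose
$1\leq \omega _{n}\uparrow \infty $ with $\sum \omega _{n}b_{n}^{p}<\infty $,
and let $H$ be the Hilbert space of sequences with
$\Vert x\Vert _{H}^{2}=\sum \omega _{n}b_{n}^{p-2}x_{n}^{2}<\infty $. By
H\"{o}lder's inequality,
\begin{equation*}
\sum_{n\geq N}|x_{n}|^{p}\leq A^{p(1-p/2)}\,\omega _{N}^{-p/2}\,
\Vert x\Vert _{H}^{p}\qquad (N\geq 1).
\end{equation*}
So $H$ is continuously embedded in $l_{p}$ and its unit ball is relatively
compact there. The set $B$ is bounded in $H$, since $|x_{n}|\leq b_{n}$ on
$B$.

Let $Y_{1},Y_{2},...$ be independent random variables with density
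proportional to $t^{-4}\sin ^{4}(t/4)$. They have finite variance, and their
characteristic function vanishes outside $[-1,1]$. The series
$\sum b_{n}Y_{n}e_{n}$ converges in $H$ almost surely; let $m$ be its
distribution. If $f\in H^{\ast }$ and $|f|_{B}>1$, then (2.4) shows that
$b_{n}|f(e_{n})|>1$ for some $n$. By independence, $\widehat{m}(f)=0$. Thus
($\ast \ast $) gives a gap measure for $B$, and the UAP fails by Step 4 of
the previous proof.

\bigskip

\textit{Step 3: A dimension-free uncertainty inequality.} Let
$\alpha \in \mathbb{R}^{d}$ be nonnegative, and now write
$A=\Vert \alpha \Vert _{s}>0$. Let $m$ be a complex measure on
$\mathbb{R}^{d}$ such that $\widehat{m}(f)=0$ whenever
$\sum \alpha _{n}|f_{n}|\geq 1$. We prove that
\begin{equation*}
|m(\mathbb{R}^{d})|\leq C_{p}A^{-1/2}\Vert m\Vert
+2|m|\{x:\Vert x\Vert _{p}>1\},\tag{2.5}
\end{equation*}
where $C_{p}$ depends only on $p$. We may assume that $A$ exceeds any given
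number depending on $p$. It suffices to find a function $\Phi $ with
$\int \Phi \,dm=0$ such that $|1-\Phi |\leq 2$ everywhere and
$|1-\Phi (x)|\leq A^{-1/2}$ for $\Vert x\Vert _{p}\leq 1$.

If $\alpha _{n}>A^{1/2}$ for some $n$, take $\Phi (x)=e^{ix_{n}/\alpha _{n}}$.
Otherwise divide the coordinates into blocks. For $j\geq 1$ put
\begin{equation*}
a_{j}=2^{-j}A^{1/2},\qquad I_{j}=\{n:a_{j}<\alpha _{n}\leq 2a_{j}\},\qquad
d_{j}=\#I_{j},\qquad \eta _{j}=d_{j}a_{j}^{s}.
\end{equation*}
We keep only the large blocks, indexed by the finite set
$J=\{j:d_{j}\geq j+\log _{2}A\}$. Then
\begin{equation*}
\sum_{j\in J}\eta _{j}\geq 2^{-s}A^{s}-A^{s/2}\sum_{j\geq 1}
(j+\log _{2}A)2^{-js},\tag{2.6}
\end{equation*}
and the right side tends to infinity with $A$.

For $j\in J$ and a constant $c>0$, consider the subsets of $\mathbb{R}^{I_{j}}$
\begin{equation*}
V_{j}=\{z:\Vert z\Vert _{p}^{p}\leq \eta _{j}\},\qquad
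W_{j}=\{h:a_{j}\Vert h\Vert _{1}\leq c\eta _{j}\}.
\end{equation*}
The set $\{z\in \mathbb{R}^{N}:\Vert z\Vert _{p}^{p}\leq Nr^{p}\}$ has volume
at most $(2e\Gamma (1+1/p)\,r)^{N}$, because its indicator does not exceed
$\exp (N-\Vert z\Vert _{p}^{p}/r^{p})$. We apply this to $V_{j}$ with
$r=a_{j}^{s/p}$, and to $2W_{j}$ with exponent $1$ and $r=2ca_{j}^{s-1}$.
Since $s/p+s-1=0$, we can fix $c$, depending only on $p$, so that
$\vol(V_{j})\vol(2W_{j})\leq 1$.

Let $k_{j}$ be a Schwartz function on $\mathbb{R}^{I_{j}}$ whose Fourier
transform is even, takes values in $[0,1]$, equals $1$ on $W_{j}$ and
vanishes outside $2W_{j}$. Put
$\varphi _{j}=\mathbf{1}_{V_{j}}-k_{j}\ast \mathbf{1}_{V_{j}}$. Then
$\widehat{\varphi _{j}}=0$ on $W_{j}$, and
\begin{equation*}
|\varphi _{j}-\mathbf{1}_{V_{j}}|\leq (2\pi )^{-d_{j}}\vol(2W_{j})\vol(V_{j})
\leq 2^{-j}/A.\tag{2.7}
\end{equation*}

Write $x^{j}=(x_{n})_{n\in I_{j}}$, and let $\mathcal{G}$ be the family of
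sets $G\subset J$ with $c\sum_{j\in G}\eta _{j}\geq 1$. We have
\begin{equation*}
\int \prod_{j\in G}\varphi _{j}(x^{j})\,dm(x)=0\qquad (G\in \mathcal{G}).
\tag{2.8}
\end{equation*}
Indeed, project $m$ to the coordinates in $\bigcup_{j\in G}I_{j}$. The
Fourier transform of the projection is supported in the compact symmetric
set $\sum_{j\in G}a_{j}\Vert f^{j}\Vert _{1}\leq 1$, so the projection has a
density in $L_{2}$. At each point of this set, $f^{j}\in W_{j}$ for some
$j\in G$. Hence (2.8) follows from Parseval's identity.

Now define
\begin{equation*}
P(t)=\sum_{G\in \mathcal{G}}\ \prod_{j\in G}t_{j}\prod_{j\in J\setminus G}(1-t_{j}),
\qquad \Phi (x)=P\big((\varphi _{j}(x^{j}))_{j\in J}\big).
\end{equation*}
The family $\mathcal{G}$ is closed under passing to larger subsets of $J$.
So $P$ is a linear combination of the monomials $\prod_{j\in G}t_{j}$,
$G\in \mathcal{G}$, and (2.8) gives $\int \Phi \,dm=0$.

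To estimate $\Phi $, identify subsets of $J$ with points of $\{0,1\}^{J}$.
Then $P(t)$ is the mass of $\mathcal{G}$ under the product of the signed
measures $t_{j}\delta _{1}+(1-t_{j})\delta _{0}$. Take
$t_{j}=\varphi _{j}(x^{j})$ and put $G(x)=\{j\in J:x^{j}\in V_{j}\}$. By
(2.7), this product differs in total variation from the point mass at $G(x)$
by at most $\prod_{j}(1+2^{1-j}/A)-1$. Thus, for large $A$,
\begin{equation*}
|\Phi (x)-\mathbf{1}_{\mathcal{G}}(G(x))|\leq e^{2/A}-1\leq A^{-1/2}
\qquad (x\in \mathbb{R}^{d}).
\end{equation*}
If $\Vert x\Vert _{p}\leq 1$, then
$\sum_{j\in J\setminus G(x)}\eta _{j}\leq 1$. By (2.6), we then have
$G(x)\in \mathcal{G}$ for large $A$. So $\Phi $ has the required properties,
and (2.5) is proved.

\bigskip

\textit{Step 4: The case when $A(B)=\infty $.} Let $m$ be any complex
measure with $\widehat{m}(f)=0$ for $|f|_{B}>1$, and hence, by continuity,
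for $|f|_{B}\geq 1$. If $\alpha \in B$ is nonnegative and finitely
supported, then $|f|_{B}\geq \sum \alpha _{n}|f(e_{n})|$, because $B$ is
solid. For $R>0$, apply (2.5) to $\alpha /R$ and to a finite dimensional
projection of $D_{1/R}m$. Letting $\Vert \alpha \Vert _{s}\rightarrow A(B)$,
we obtain
\begin{equation*}
|m(X)|\leq C_{p}\left( \frac{R}{A(B)}\right) ^{1/2}\Vert m\Vert
+2|m|\{x:\Vert x\Vert _{p}>R\}.\tag{2.9}
\end{equation*}
This holds whether $A(B)$ is finite or not. If $A(B)=\infty $, we let
$R\rightarrow \infty $ and get $m(X)=0$. So there is no band-limited measure
for $B$, and the UAP holds by Step 5 of the previous proof. Theorem 2.2 is
proved.

\bigskip

In $\mathbb{R}^{d}$ band-limited measures always exist, so the UAP always
fails. The next theorem shows that on a fixed ball the same quantity $A(B)$
governs the size of the error.

\bigskip

\textbf{Theorem 2.3.} \textit{Let $B$ be an admissible convex solid set in
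$\mathbb{R}^{d}$, $A=\sup_{x\in B}\Vert x\Vert _{2/3}$, $\sigma (t)=t_{+}$
and $\Theta =(-1,1)$. Put}
\begin{equation*}
E=\inf_{U\in \mathcal{N}(\sigma ,B,\Theta )}\ \max_{\Vert x\Vert _{2}\leq 1}
|x_{1}^{2}-U(x)|.
\end{equation*}
\textit{There is an absolute constant $C$ such that}
\begin{equation*}
\frac{1}{8}-CA^{1/4}\leq E\leq \min \left\{ \frac{1}{8},\,CA^{-1/3}\right\} .
\end{equation*}

\bigskip

\textbf{Proof.} Below $C$ and $c$ denote positive absolute constants, which
may change from line to line. We use (2.4) and (2.9) with $p=2$; their
proofs are the same in $\mathbb{R}^{d}$.

\bigskip

\textit{Step 1: The upper bound.} Since
$(f-\theta )_{+}-(-f+\theta )_{+}=f-\theta $, the space
$\mathcal{N}(\sigma ,B,\Theta )$ contains the constants. Hence it contains
$|x_{1}|-1/8$, and $E\leq 1/8$.

If $E>0$, then by duality $E=\int x_{1}^{2}\,d\mu $ for a measure $\mu $ of
norm $1$ on the unit ball that annihilates $\mathcal{N}(\sigma ,B,\Theta )$.
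As we have seen, $\mu $ is a gap measure for $B$. Fix
$\psi \in C_{0}^{\infty }(-2,2)$ with $\psi (t)=t^{2}$ on $[-1,1]$, and let
$f_{0}(x)=x_{1}$. Since $\int \psi (f_{0})\,d\mu =E\neq 0$, we have
$|f_{0}|_{B}<2$. The measure (2.3) satisfies $\widehat{m}(f)=0$ for
$|f|_{B}\geq 4$, and
\begin{equation*}
m(\mathbb{R}^{d})=E,\qquad \Vert m\Vert \leq C,\qquad
|m|\{\Vert x\Vert _{2}>R\}\leq \int_{|\lambda |>R}|\xi (\lambda )|\,d\lambda
\leq C/R.
\end{equation*}
Inequality (2.9) for the set $B/4$, with $R=A^{1/3}$, gives $E\leq CA^{-1/3}$.

\bigskip

\textit{Step 2: The lower bound.} Put $\varepsilon =A^{1/4}$. We may assume
that $\varepsilon $ is smaller than a suitable absolute constant. Fix a
smooth odd function $v^{0}\neq 0$ that is supported in $\{1\leq |t|\leq 2\}$
and nonnegative for $t>0$. Let $M=\varepsilon ^{2}$ and
$v=v^{0}-v^{0}\ast \kappa _{M}$. Then $v$ is a real odd Schwartz function and
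$\widehat{v}=0$ on $[-M,M]$. As $v^{0}$ is the derivative of a compactly
supported function,
\begin{equation*}
\Vert v-v^{0}\Vert _{L_{1}}\leq C\Vert \kappa _{M}^{\prime }\Vert _{L_{1}}
\leq C\varepsilon ^{2}.
\end{equation*}

With $b_{n}$ from (2.4) and $Y_{n}$ as before, let $m$ be the distribution of
\begin{equation*}
\varepsilon ^{-1}e_{1}+4\varepsilon ^{-3}\sum_{n=1}^{d}b_{n}Y_{n}e_{n}.
\end{equation*}
Then $\widehat{m}(f)=0$ for $|f|_{B}>\varepsilon ^{3}/4$. The set
$Q=\varepsilon ^{-1}B$ lies in the ball of radius
$A/\varepsilon =\varepsilon ^{3}$, so ($\ast $) applies to it. Hence the
measure $\mu $ defined by (2.2) is supported in the unit ball, and
$\mu _{f}=0$ on $(-1/\varepsilon ,1/\varepsilon )$ for $f\in S_{B}$. It
follows that, for every $U\in \mathcal{N}(\sigma ,B,\Theta )$, the function
$\ell (r)=\int U(rx)\,d\mu (x)$ is affine on $[\varepsilon ,1]$.

Let $Z$ be the ball of radius $1$ about $\varepsilon ^{-1}e_{1}$. By
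Chebyshev's inequality,
$m(\mathbb{R}^{d}\setminus Z)\leq C\varepsilon ^{-6}A^{2}=C\varepsilon ^{2}$.
Let $\mu ^{0}$ be given by (2.2) with $v^{0}$ in place of $v$ and with $m$
restricted to $Z$. Then $\Vert \mu -\mu ^{0}\Vert \leq C\varepsilon ^{2}$.
The second line of (2.2) shows that $\mu ^{0}$ is positive, has mass at
least $c\varepsilon $ and is carried by $\{x_{1}^{2}\geq 1-C\varepsilon \}$.
Therefore,
\begin{equation*}
I:=\int x_{1}^{2}\,d\mu \geq (1-C\varepsilon )\Vert \mu \Vert >0.
\end{equation*}
On $[\varepsilon ,1]$, the uniform distance from $r^{2}$ to the affine
functions is $(1-\varepsilon )^{2}/8$. Thus
\begin{equation*}
\frac{(1-\varepsilon )^{2}}{8}\,I\leq \max_{\varepsilon \leq r\leq 1}
|Ir^{2}-\ell (r)|\leq \Vert \mu \Vert \max_{\Vert x\Vert _{2}\leq 1}
|x_{1}^{2}-U(x)|.
\end{equation*}
This gives $E\geq 1/8-C\varepsilon $ and proves Theorem 2.3.

\bigskip

\textbf{Remark.} The proof that $A(B)=\infty $ implies the UAP works in
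$l_{p}$ for all $0<p<\infty $. The restriction $p\leq 2$ is used only to
place the Hilbert space $H$ inside $l_{p}$, and we do not know whether the
converse holds for all convex solid $B$ when $p>2$. The constant $1/8$ in
Theorem 2.3 is exact, but we do not claim that the exponents $1/4$ and $1/3$
are optimal.

\bigskip

\begin{center}
{\large \textbf{3. Some corollaries}}
\end{center}

We apply the above theorems to several standard spaces and normalizations.
Unless stated otherwise, $\sigma $ is of ReLU type and $\Theta $ is a bounded
open interval containing $0$. For $1\leq p\leq 2$ and a bounded sequence of
positive numbers $a_{n}$, put $B_{a}=\{(a_{n}x_{n}):\Vert x\Vert _{p}\leq 1\}$.
Since $1/s=1+1/p$, H\"{o}lder's inequality and its case of equality give
$A(B_{a})=\sum a_{n}$. The first three corollaries follow from this formula
and Theorems 2.2 and 2.3.

\bigskip

\textbf{Corollary 3.1.} \textit{Let $1\leq p\leq 2$ and $1/p+1/q=1$. The set
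of networks}
\begin{equation*}
span\left\{ \sigma \Big(\sum_{n=1}^{\infty }w_{n}x_{n}-\theta \Big):
(w_{n})\in l_{q},\ \Vert (a_{n}w_{n})\Vert _{q}=1,\ \theta \in \Theta \right\}
\end{equation*}
\textit{has the UAP on $l_{p}$ if and only if $\sum a_{n}=\infty $.}

\bigskip

\textbf{Corollary 3.2.} \textit{Let $r\geq 0$, and let $H^{-r}$ be the
Sobolev space of order $-r$ on the torus $\mathbb{T}^{d}$. The set of
networks}
\begin{equation*}
span\left\{ \sigma \Big(\int_{\mathbb{T}^{d}}w(t)x(t)\,dt-\theta \Big):
w\in L_{2}(\mathbb{T}^{d}),\ \Vert w\Vert _{H^{-r}}=1,\ \theta \in \Theta \right\}
\end{equation*}
\textit{has the UAP on $L_{2}(\mathbb{T}^{d})$ if and only if $r\leq d$.}

\bigskip

Here $B$ is the unit ball of $H^{r}$, an ellipsoid with semi-axes
$(1+|n|^{2})^{-r/2}$, $n\in \mathbb{Z}^{d}$. In the next corollary, $B$ is
the Euclidean ball of radius $T$, so that $A=Td$.

\bigskip

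\textbf{Corollary 3.3.} \textit{Let $E(d,T)$ be the uniform distance, on the
unit ball of $\mathbb{R}^{d}$, from $x_{1}^{2}$ to}
\begin{equation*}
span\{(\mathbf{w}\cdot \mathbf{x}-\theta )_{+}:\Vert \mathbf{w}\Vert _{2}=1,\
|\theta |<T\}.
\end{equation*}
\textit{Then $1/8-C(Td)^{1/4}\leq E(d,T)\leq \min \{1/8,\,C(Td)^{-1/3}\}$. In
particular, $E(d,T)\rightarrow 1/8$ as $Td\rightarrow 0$, and
$E(d,T)\rightarrow 0$ as $Td\rightarrow \infty $.}

\bigskip

Thus, if the thresholds are much smaller than $1/d$, no number of neurons
does appreciably better than the function $|x_{1}|-1/8$. If they may be much
larger than $1/d$, the error is small, even when every admitted hyperplane
passes very close to the origin.

The following corollary solves the uniqueness question in the interior
problem for ellipsoids in $l_{2}$.

\bigskip

\textbf{Corollary 3.4.} \textit{Compactly supported probability measures on
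$l_{2}$ are determined by their values on the open half-spaces whose
boundaries meet the ellipsoid $B_{a}$ if and only if $\sum a_{n}=\infty $.}

\bigskip

\textbf{Proof.} These half-spaces are the sets $\{f>\theta \}$ with $f\neq 0$
and $|\theta |\leq |f|_{B_{a}}$. If two different measures agree on them,
their difference is a gap measure. Then $\sum a_{n}<\infty $ by Theorem 2.1
and Corollary 3.1. Conversely, if $\sum a_{n}<\infty $, let $\mu $ be a gap
measure for $2B_{a}$. As in Step 4 of the proof of Theorem 2.1, the measure
$\nu =\mu -D_{r}\mu $ is nonzero for large $r$. It gives mass zero to $l_{2}$
and to each of the half-spaces. Its positive and negative parts, after
normalization, are two different probability measures with the same data.

\bigskip

Finally, one may ask in which spaces at least one normalization is
compatible with bounded thresholds.

\bigskip

\textbf{Corollary 3.5.} \textit{Let $X$ be an infinite dimensional separable
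Fr\'{e}chet space. There is an admissible set $B\subset X$ for which
$\mathcal{N}(\sigma ,B,\Theta )$ has the UAP if and only if $X$ is not
nuclear.}

\bigskip

\textbf{Proof.} Let $X$ be nuclear. Its topology is given by increasing
Hilbert seminorms $p_{j}$, each of which is Hilbert-Schmidt with respect to
the next (see \cite[Section 4.4]{Pie}). Given an admissible $B$, choose
$c_{j}>0$ with $\sum c_{j}p_{j}^{2}\leq 1$ on $B$. The set where this sum is
finite is a separable Hilbert space $H_{0}$, on which every $p_{j}$ is
Hilbert-Schmidt. Making the $c_{j}$ sufficiently small gives a larger Hilbert
space $H_{1}\subset X$ such that the inclusion $H_{0}\rightarrow H_{1}$ is
Hilbert-Schmidt. Repeating this, we get $H_{2}\subset X$ such that
$H_{0}\rightarrow H_{2}$ is of trace class. In the closure of $H_{0}$ in
$H_{2}$, the unit ball of $H_{0}$ is an ellipsoid with summable semi-axes.
It therefore has a gap measure. The image of this measure in $X$ is a gap
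measure for $B$, and the UAP fails.

Conversely, suppose that the UAP fails for every admissible $B$. Each such
$B$ has a gap measure $\mu $. The measure (2.3), chosen with
$\widehat{m}(0)\neq 0$, satisfies
\begin{equation*}
|\widehat{m}(f)-\widehat{m}(0)|\leq \Vert \psi ^{\prime }\Vert _{\infty }
\int |f|\,d|\mu |.
\end{equation*}
So $|f|_{B}<T+|f_{0}|_{B}$ whenever the last integral is small enough. By
homogeneity, $|f|_{B}\leq C\int |f|\,d|\mu |$ for all $f\in X^{\ast }$, with
$C$ independent of $f$. Every bounded set lies in an admissible one, since we
can add to it a null sequence with dense span. Hence every continuous
seminorm on the strong dual of $X$ is dominated by the integral of $|f|$
against a positive Radon measure on a compact equicontinuous set. By
Pietsch's criterion \cite[4.1.5]{Pie}, a locally convex space with this
property is nuclear. A Fr\'{e}chet space whose strong dual is nuclear is
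itself nuclear \cite[4.3.3]{Pie}, and the proof is complete.

\bigskip

In particular, for inputs from $\mathbb{R}^{\mathbb{N}}$,
$C^{\infty }[0,1]$ or the Schwartz space, the universal approximation theorem
of \cite{Ism} cannot be strengthened by restricting the weights to $S_{B}$,
whichever set $B$ is chosen.

\bigskip

\end{document}
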